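# ShadowFreeze: Online Parameter Freezing within a Constant Factor of Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Freezing planners for pipeline-parallel training solve a linear program (LP) on action durations measured in advance. When durations fluctuate, the ideal planner would solve this LP in hindsight for every batch, but a runtime controller must freeze each action before it sees the later ones. We prove that this lack of foresight costs only a constant factor. For every schedule and all independent delay distributions, our controller ***ShadowFreeze*** meets any feasible deadline within a factor $1+\varepsilon$ in every batch. In expectation, it freezes $O(\varepsilon^{-2}\log(1/\varepsilon))$ times as much as the hindsight LP, plus a vanishing sampling term. The factor does not depend on the numbers of stages and microbatches, and it is optimal up to logarithms. The controller needs only samples and one LP solve. Its guarantee extends to every convex downward-closed constraint, whereas correlated delays force a polynomial gap already on GPipe.

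## 1. Introduction

Pipeline parallelism splits a model into stages, and the duration of a batch is the longest path through the resulting dependency graph. Parameter freezing shortens this path by skipping weight-gradient computation. TimelyFreeze (Cho et al., 2026) observed that freezing away from the critical path sacrifices updates without saving time. It therefore monitors the actions and solves an LP that freezes only where freezing pays.

However, the critical path is not fixed. Stragglers are common in large training jobs (Lin et al., 2025), and a single delay can move it. Whether freezing an action pays then depends on delays *that have not happened yet*. One cheap cut at a bottleneck may prevent many cuts later, or it may be wasted. A schedule has exponentially many paths, so the value of foresight might be expected to grow with the pipeline.

In this paper, we show that it does not, provided that the delays are independent. Our controller, ***ShadowFreeze***, converts one LP solution into a *timetable* of per-action deadlines. At runtime it maintains $O(1/\varepsilon)$ virtual clocks, called *shadows*, and freezes each action according to the fraction of shadows in which it would be late.

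We make three contributions:

- **Dimension-free guarantee.** ShadowFreeze is within a constant factor of the hindsight LP on every directed acyclic graph (DAG), and it runs in expected polynomial time (Theorem 3.1, Corollary 3.2).
- **Lower bounds.** The dependence on $\varepsilon$ is optimal up to logarithms. We also determine the loss caused by unequal freezing prices and show that independence cannot be dropped (Theorems 4.1, 4.2 and 4.4).
- **A general prophet inequality.** The same bound holds for minimizing rejections under any convex downward-closed constraint (Theorem 4.5).

## 2. Preliminary and Related Work

### 2.1 Pipeline Schedules and Parameter Freezing

**Planning on the schedule.** GPipe (Huang et al., 2019) and its successors fix a DAG of forward and backward actions. Perseus (Chung et al., 2024) trades time for energy on this DAG, and TimelyFreeze trades time for gradient updates. Both plan for known durations.

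**Dropping late work.** Anytime MiniBatch (Ferdinand et al., 2019) and DropCompute (Giladi et al., 2023) stop data-parallel workers at a common cutoff. Their workers do not precede one another, so keeping one piece of work never forces another to be dropped.

### 2.2 Time–Cost Tradeoffs and Prophet Inequalities

**Project crashing.** The freezing LP is an instance of the time–cost tradeoff problem of Kelley (1961) and Fulkerson (1961). Approximation algorithms are known for its discrete version with known durations (Skutella, 1998; Daboul et al., 2020). With independent random durations, even computing the expected completion time is #P-hard (Hagstrom, 1988). We know of no earlier constant-factor guarantee against hindsight on general DAGs.

**Prophet inequalities.** For maximizing accepted value under a downward-closed constraint on $n$ items, the best ratio is polylogarithmic, and a loss of $\tilde\Omega(\log^2 n)$ is unavoidable (Rubinstein, 2016; Rubinstein and Singla, 2026; Zhang, 2026). For minimizing rejections under adversarial arrivals, Alon et al. (2005) obtain ratios polylogarithmic in the number of constraints and the capacities. Our bound has no such dependence.

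**Techniques we build on.** The closest work is by Aminian et al. (2026). They keep a simulated future drawn from a Gibbs distribution and replace it by real arrivals, one coordinate at a time. Our passes are this simulate-then-replace procedure. They study per-item acceptance probabilities against an ex-ante relaxation, where the best guarantee for general constraints is $\Theta(1/\sqrt n)$. Using relative entropy to bound sequential modifications goes back to Marton (1996) and was made algorithmic by Etesami et al. (2020), with bounds of order $\sqrt n$. Our threshold rounding is that of Skutella (1998).

Three steps are new here. We charge total blocking to the *hindsight* optimum, we replace Gibbs sampling by an annealing argument that needs no mixing, and we average shadows so that no work is discarded at random.

### 2.3 The Hindsight Baseline

Consider a DAG on actions $1,\dots,n$, numbered in topological order. Let $H(w)$ be its longest-path length under durations $w$. Action $i$ has a known mandatory duration $w_i^{\min}$ and a random *delay* $z_i=w_i^{\max}-w_i^{\min}\ge0$ with law $\nu_i$, which freezing can remove. Under a freeze ratio $r_i\in[0,1]$, it takes time $w_i^{\min}+y_i$, where $y_i=(1-r_i)z_i$. One may also take $w_i^{\min}$ to be the duration under a static plan, in which case $r_i$ measures additional freezing.

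For a deadline $T\ge H(w^{\min})$, define
$$\mathcal Y=\{y\in\mathbb R_+^n: H(w^{\min}+y)\le T\},$$
$$R^*(z)=\min\Big\{\sum_i r_i:\ r\in[0,1]^n,\ \big((1-r_i)z_i\big)_i\in\mathcal Y\Big\}.\tag{1}$$
This is the TimelyFreeze LP in deadline form, solved with all delays known. Stage-wise budgets are treated in Section 4.2.

A *controller* learns $z_i$ when action $i$ starts and must then fix $r_i$. It has *stretch* $\alpha$ if $y\in\alpha\mathcal Y$ always holds. The batch time $P_d=H(w^{\min}+y)$ then satisfies
$$P_d\le T+(\alpha-1)(T-T_{\min})\le\alpha T,$$
where $T_{\min}$ is the least mandatory length of a maximal chain. For GPipe with identical stages, $T_{\min}$ is the delay-free batch time, so only the allowance for delays is stretched.

## 3. Proposed Framework: ShadowFreeze

ShadowFreeze has three phases: *(1) Monitoring and Warm Start*, *(2) Timetable Formulation*, and *(3) Freezing*. It accesses each $\nu_i$ only through independent samples.

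**Example.** Fixed ratios do not suffice. Take a chain with $w^{\min}=0$ and $T=1$, in which each action has delay $1$ with probability $q$ and delay $0$ otherwise. Suppose $r_i$ ignores the other delays. All actions may be delayed at once, so stretch $\alpha$ forces expected freezing of at least $q(n-\alpha)$. Hindsight freezes at most $\binom n2q^2$ in expectation. For $n>\alpha$, the ratio diverges as $q\to0$.

**Notation.** Fix a number of shadows $K\ge2$ and a number of passes $J\ge1$, and put $\gamma=1-1/K$. A *trace* is a vector $\xi\in(\mathbb R_+\cup\{\varnothing\})^n$, where $\varnothing$ marks an ignored delay. We write $|\xi|$ for $\xi$ with each $\varnothing$ replaced by $0$. A trace is *admissible* if $\gamma|\xi|\in\mathcal Y$. Define
$$Q_{a,i}=a\nu_i+(1-a)\delta_\varnothing,\qquad \frac{a_t}{1-a_t}=2(K-1)\,2^{-t/J}\quad(0\le t\le J).$$
Thus $1/(2K-1)\le1-a_t\le1/K$.

### 3.1 Phase I: Monitoring and Warm Start

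Sample one delay vector $z$ and solve (1), obtaining $r^*$. If $r_i^*>1/K$, set $\xi^0_i=\varnothing$. Otherwise, independently set $\xi_i^0=z_i$ with probability $a_0$ and $\xi_i^0=\varnothing$ with probability $1-a_0$.

### 3.2 Phase II: Timetable Formulation

**Timetable.** An admissible trace $\xi$ defines deadlines $D_i=T-\tau_i$. Here $\tau_i$ is the longest path strictly after $i$ under the durations $w^{\min}+\gamma|\xi|$.

**Pass.** A *pass* from $\xi$ with parameter $a$ builds a new trace $\xi'$ in topological order. Let $s_i$ be the latest finish time among the predecessors of $i$, or $0$ if there are none. A value $x$ *fits* if
$$s_i+w_i^{\min}+\gamma|x|\le D_i.\tag{2}$$
Draw from $Q_{a,i}$ until a value fits, call it $\xi'_i$, and record the finish time $s_i+w_i^{\min}+\gamma|\xi_i'|$.

**Annealing.** Let $\xi^{t+1}$ be the output of a pass from $\xi^t$ with parameter $a_t$. Choose $t$ uniformly from $\{0,\dots,J-1\}$, and keep the timetable of $\xi^t$ and the parameter $a=a_t$.

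### 3.3 Phase III: Freezing

During a real batch, each of the $K$ shadows runs a pass from $\xi^t$ with parameter $a$. When action $i$ starts:

1. With probability $K(1-a)$, one uniformly random shadow is declared *blind* for this action. All other shadows are *sighted*.
2. The first draw of a blind shadow is $\varnothing$. The first draw of every sighted shadow is the real delay $z_i$. Any further draws are fresh samples from $Q_{a,i}$.
3. The freeze ratio $r_i$ is the fraction of sighted shadows in which $z_i$ does not fit.

An action needs only its own deadline and the $K$ finish times of each direct predecessor. No global coordination is required.

### 3.4 Competitive Analysis

**Theorem 3.1 (Constant-Factor Guarantee).** *Let the delays be independent, let $\varepsilon\in(0,1]$, and take $K=\lceil4/\varepsilon\rceil$. On every DAG, ShadowFreeze has stretch $1+\varepsilon$, and*
$$\mathbb E\Big[\frac1n\sum_i r_i\Big]\le C_\varepsilon\,\mathbb E\Big[\frac{R^*(z)}n\Big]+\frac1J,\qquad C_\varepsilon=\frac{82\ln(10/\varepsilon)}{\varepsilon^2}.$$
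*It solves one LP and uses $O(K(J+K))$ samples per action in expectation.*

The proof tracks the relative entropy between the law of the trace and the product law $\bigotimes_iQ_{a,i}$.

**Initial entropy.** The warm start differs from the product law only where the LP freezes. Its relative entropy is therefore proportional to $\mathbb E R^*$, regardless of $n$.

**Entropy spent by blocking.** A pass never increases the relative entropy. If it blocks many delays, its output contains too many symbols $\varnothing$, and lowering $a$ then decreases the relative entropy in proportion. Relative entropy is nonnegative, so the average pass blocks little.

**Recovering ignored work.** Each shadow ignores some delays, but at most one shadow ignores any given delay. By convexity, the average of the shadows has room for all of them.

The result also covers random mandatory durations and the penalized objective of Cho et al. (2026).

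**Corollary 3.2 (Penalized Objective).** *Suppose the pairs $(w_i^{\min},w_i^{\max})$ are random and independent across actions. For $\lambda>0$, let $\mathrm{OPT}=\mathbb E\min_r[P_d+\lambda\sum_ir_i]$. Some controller achieves $\mathbb E[P_d+\lambda\sum_ir_i]\le49\,\mathrm{OPT}$.*

Both proofs are in Appendix B.

## 4. Results and Discussion

The lower bounds below hold for GPipe. They apply even to controllers that know the distributions and, when choosing $r_i$, see every delay except those of the successors of $i$. Proofs are in Appendix C.

### 4.1 Sensitivity to the Stretch

**Theorem 4.1.** *There is $c>0$ such that, for all sufficiently small $\varepsilon$, some instance with independent delays and $\mathbb ER^*>0$ forces every controller of stretch $1+\varepsilon$ to have*
$$\mathbb E\sum_ir_i\ge\frac{c}{\varepsilon^2\ln(1/\varepsilon)}\,\mathbb ER^*.$$

The optimal factor is thus $\tilde\Theta(\varepsilon^{-2})$, and no finite factor is possible at stretch $1$.

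### 4.2 Stage-Wise Prices and Budgets

Some stages may be costlier to freeze than others. Given prices $c_i\in[1,\Lambda]$, let $R_c^*$ be the value of (1) with objective $\sum_ic_ir_i$.

**Theorem 4.2.** *Let $L\ge1$ be an integer, and let the delays be independent.*

*(a) For every $\eta>0$, some controller has stretch $L(1+\varepsilon)$ and expected cost at most $C_\varepsilon\Lambda^{1/L}\,\mathbb ER_c^*+\eta$.*

*(b) If $\Lambda^{1/L}\ge2$ is an integer, some instance with $\mathbb ER_c^*>0$ forces every controller of stretch $\alpha<L+1$ to pay at least*
$$\frac{(L+1-\alpha)^2}{2(L+1)^3}\,\Lambda^{1/L}\,\mathbb ER_c^*.$$

For each fixed stretch strictly between $L$ and $L+1$, the optimal factor is therefore $\Theta(\Lambda^{1/L})$.

**Corollary 4.3 (Stage Budgets).** *Suppose the delays are independent and the $S$ stages have equally many actions. Suppose a hindsight rule always meets $T$, with expected average ratio at most $r_{\max}$ on each stage. For every $\eta>0$, some controller of stretch $L(1+\varepsilon)$ has expected average ratio at most $2C_\varepsilon(S+1)^{1/L}r_{\max}+\eta$ on each stage.*

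### 4.3 Correlated Delays

**Theorem 4.4.** *There is $c>0$ such that, for infinitely many $S$, some $S$-stage instance with correlated delays and some $\lambda>0$ force $\mathbb E[P_d+\lambda\sum_ir_i]\ge\frac12S^c\,\mathrm{OPT}$ for every controller.*

The construction amplifies a constant gap by recursive substitution, as in Bartal et al. (1996) and in recent load-balancing bounds (arXiv:2612.37579). Correlation through information available before the batch, such as sequence lengths, is harmless: Theorem 3.1 applies conditionally on that information.

### 4.4 Generalization beyond Pipelines

**Theorem 4.5.** *Let $\mathcal Y\subseteq\mathbb R_+^n$ be any nonempty, closed, convex, downward-closed set. Let independent $z_1,\dots,z_n$ arrive in this order. The guarantees of Theorem 3.1 hold for an algorithm that solves (1) once and otherwise uses only membership queries to $\mathcal Y$.*

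This covers the unit ball of every monotone norm and packing systems with arbitrarily many constraints.

## 5. Conclusion

Under independent delays, one timetable and a few virtual clocks match the hindsight freezing LP up to a constant factor, at any pipeline size. The results are theoretical. The constants are not tuned, a delay must be known when its action starts, and the freeze ratio serves as a proxy for lost accuracy. Open problems include closing the logarithmic gap in $\varepsilon$ and handling delays that are discovered only during execution.

## Impact Statement

This work concerns scheduling theory. We see no risks beyond those of making model training more efficient.

## Appendix A. Notations

| Symbol | Description |
|---|---|
| $z_i,\ \nu_i$ | Delay of action $i$ and its law |
| $r_i,\ y_i$ | Freeze ratio and retained delay |
| $\mathcal Y,\ R^*$ | Feasible retained delays and hindsight optimum |
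| $K,\ \gamma,\ J$ | Number of shadows, $1-1/K$, and number of passes |
| $\mathcal A$ | Set of admissible traces |
| $Q_a$ | Product law $\bigotimes_iQ_{a,i}$ |
| $N_\varnothing(\xi)$ | Number of coordinates of $\xi$ equal to $\varnothing$ |
| $\mathrm{KL}$ | Relative entropy, in nats |

## Appendix B. Competitive Analysis

### B.1 Assumptions

**Assumption B.1 (Independence).** The delays $z_i\sim\nu_i$ are independent.

**Assumption B.2 (Feasible Set).** The set $\mathcal Y\subseteq\mathbb R_+^n$ is nonempty, closed, convex and downward-closed.

The set in (1) satisfies Assumption B.2, since it is defined by one linear inequality with nonnegative coefficients per path.

### B.2 Auxiliary Definitions

**Definition B.3 (General Pass).** Starting from $\xi\in\mathcal A$, process $i=1,\dots,n$. A value $x$ *fits* if
$$(\xi'_1,\dots,\xi'_{i-1},x,\xi_{i+1},\dots,\xi_n)\in\mathcal A.$$
Draw from $Q_{a,i}$ until a value fits, and call it $\xi_i'$. By induction, every intermediate trace is admissible. Downward closure then shows that $\varnothing$ always fits.

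**Definition B.4 (Blocking).** Let $b_i$ be the $\nu_i$-probability that a value does not fit at step $i$, given the current trace. For a random starting trace, put $B=\mathbb E\sum_ib_i$.

We allow Phase I to sample $z$ conditionally on an event $\mathcal E$ of probability $\rho>0$. This is needed only for Corollary 3.2; elsewhere $\rho=1$. Ties in (1) are broken lexicographically. Write
$$\mu_t=\mathrm{Law}(\xi^t),\qquad\Phi_t=\mathrm{KL}(\mu_t\|Q_{a_t}),$$
and let $B_t$ be the blocking of a pass from $\mu_t$ with parameter $a_t$.

### B.3 Lemmas

**Lemma B.5 (Deadlines Test Admissibility).** *For a DAG, the test in Definition B.3 is exactly (2).*

*Proof.* The current trace is admissible, so changing coordinate $i$ can violate only paths through $i$. All predecessors of $i$ carry their new values, and all successors carry their old values. The longest path through $i$ therefore has length $s_i+w_i^{\min}+\gamma|x|+\tau_i$. ∎

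Test (2) involves only the timetable and the predecessors of $i$. The outcome is thus unaffected by the real order in which incomparable actions start, and we may analyze the order $1,\dots,n$.

**Lemma B.6 (Warm Start).** *The trace $\xi^0$ is admissible, and*
$$\Phi_0\le\ln(1/\rho)+K\ln(2K-1)\,\mathbb E[R^*\mid\mathcal E].$$

*Proof.* Let $F=\{i:r_i^*>1/K\}$, so that $|F|\le KR^*(z)$. For $i\notin F$ we have $\gamma z_i\le(1-r_i^*)z_i$. Admissibility follows by downward closure.

Describe $\xi^0$ by a pair $(z,\beta)$ with $\beta\in\{0,1\}^n$, where $\xi_i^0=z_i$ if $\beta_i=1$ and $\xi_i^0=\varnothing$ otherwise. Under the reference law $\bigotimes_i\nu_i\otimes\mathrm{Ber}(a_0)^{\otimes n}$, this map produces $Q_{a_0}$.

The actual law conditions $z$ on $\mathcal E$ and forces $\beta_i=0$ for $i\in F$. On its support, its density relative to the reference law is
$$\rho^{-1}(1-a_0)^{-|F|}=\rho^{-1}(2K-1)^{|F|}.$$
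Take the expected logarithm and apply the data-processing inequality. ∎

**Lemma B.7 (One Pass).** *Let $\mu$ be supported on $\mathcal A$, and let $\mu'$ be the output law of a pass from $\mu$ with parameter $a\in(0,1)$. Then*
$$\mathrm{KL}(\mu'\|Q_a)\le\mathrm{KL}(\mu\|Q_a),\qquad\mathbb E_{\mu'}N_\varnothing\ge(1-a)n+a(1-a)B.$$

*Proof.* Let $\pi=Q_a(\cdot\mid\mathcal A)$. This is well defined because the all-$\varnothing$ trace is admissible. Step $i$ samples coordinate $i$ from its conditional law under $\pi$, so it preserves $\pi$. Data processing gives $\mathrm{KL}(\mu'\|\pi)\le\mathrm{KL}(\mu\|\pi)$. For laws supported on $\mathcal A$, the divergences from $Q_a$ and from $\pi$ differ by the constant $\ln(1/Q_a(\mathcal A))$. This proves the first claim.

At step $i$, a draw fits with probability $1-ab_i$. Given the current trace,
$$\Pr[\xi_i'=\varnothing]=\frac{1-a}{1-ab_i}\ge(1-a)(1+ab_i).$$
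Coordinate $i$ does not change again during the pass. Summing over $i$ proves the second claim. ∎

**Lemma B.8 (Annealing).**
$$\frac1J\sum_{t=0}^{J-1}B_t\le3.25\,K\Phi_0+\frac nJ.$$

*Proof.* Write $a=a_t$, $a'=a_{t+1}$ and $h=(\ln2)/J$. The log-odds of $a$ exceed those of $a'$ by $h$. We have
$$\ln\frac{dQ_a}{dQ_{a'}}=(n-N_\varnothing)\ln\frac a{a'}+N_\varnothing\ln\frac{1-a}{1-a'}=n\,\mathrm{kl}(a,a')-h\big(N_\varnothing-(1-a)n\big),$$
where $\mathrm{kl}$ is the binary relative entropy.

In the log-odds parameter $s$, the quantity $\mathrm{kl}(a,a')$ is a first-order Taylor remainder of $\ln(1+e^s)$. The second derivative of this function is the Bernoulli variance, which is at most $1/K$ on our range. Hence $\mathrm{kl}(a,a')\le h^2/(2K)$.

Taking expectations under $\mu_{t+1}$ and applying both parts of Lemma B.7 gives
$$\Phi_{t+1}=\mathrm{KL}(\mu_{t+1}\|Q_a)+\mathbb E_{\mu_{t+1}}\ln\frac{dQ_a}{dQ_{a'}}\le\Phi_t-h\,a(1-a)B_t+\frac{nh^2}{2K}.$$
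Since $1/2\le a\le a_0$,
$$a(1-a)\ge\frac{2K-2}{(2K-1)^2}\ge\frac4{9K},$$
where the last inequality is equivalent to $(K-2)(K+1)\ge0$. Summing over $t$ and using $\Phi_J\ge0$ yields
$$\frac1J\sum_tB_t\le\frac{9K}{4\ln2}\,\Phi_0+\frac{9\ln2}8\cdot\frac nJ.$$
The two numerical constants are less than $3.25$ and $1$. ∎

**Lemma B.9 (Averaging the Shadows).** *Phase III has stretch $\gamma^{-2}$. Given the chosen index $t$, it satisfies $\mathbb E\sum_ir_i=B_t$.*

*Proof.* Each shadow is blind at action $i$ with probability $1-a$, independently of the past. By Assumption B.1, its first draw has law $Q_{a,i}$ given the past. Each shadow, viewed alone, therefore performs an ordinary pass from $\mu_t$.

Let $b_i^{(j)}$ be the blocking probability in shadow $j$. Given the past and the set of sighted shadows, the mean of $r_i$ is the average of $b_i^{(j)}$ over that set. The law of the set is symmetric in the shadows. Hence $\mathbb Er_i=\frac1K\sum_j\mathbb Eb_i^{(j)}$, and summing over $i$ gives $B_t$.

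Let $\xi^{(j)}\in\mathcal A$ be the final trace of shadow $j$. At least $K-1$ shadows are sighted at action $i$, and each sighted shadow in which $z_i$ fits records $z_i$. Coordinatewise,
$$y\le\frac1{K-1}\sum_j|\xi^{(j)}|=\gamma^{-2}\cdot\frac1K\sum_j\gamma|\xi^{(j)}|.$$
The last average lies in $\mathcal Y$ by convexity. Downward closure gives $y\in\gamma^{-2}\mathcal Y$. ∎

### B.4 Guarantee under ShadowFreeze

**Theorem B.10.** *Under Assumptions B.1 and B.2, ShadowFreeze has stretch $(K/(K-1))^2$, and*
$$\mathbb E\sum_ir_i\le3.25\,K\Big(K\ln(2K-1)\,\mathbb E[R^*\mid\mathcal E]+\ln\frac1\rho\Big)+\frac nJ.$$

*Proof.* Average Lemma B.9 over $t$, then apply Lemmas B.8 and B.6. ∎

**Proof of Theorems 3.1 and 4.5.** Take $\rho=1$ and $K=\lceil4/\varepsilon\rceil$. Then $K-1\ge3/\varepsilon$, so the stretch is at most $(1+\varepsilon/3)^2\le1+\varepsilon$. Also $K\le5/\varepsilon$, so $3.25K^2\ln(2K-1)\le C_\varepsilon$.

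There are at most $J+K$ passes. Each draw fits with probability at least $1-a\ge1/(2K-1)$, which gives the sample bound. Each fit test is one membership query, and for a DAG it is (2) by Lemma B.5. ∎

**Proof of Corollary 3.2.** The cases $\mathrm{OPT}\in\{0,\infty\}$ are trivial. Put
$$G(z)=\min_r\Big[H(y)+\lambda\sum_ir_i\Big].$$
Both $\mathbb EG$ and $\mathbb EH(w^{\min})$ are at most $\mathrm{OPT}$, and $P_d\le H(w^{\min})+H(y)$.

*Case $\lambda\ge2\,\mathrm{OPT}$.* Freeze fully if $z_i>\lambda$, and not at all otherwise. Since $(1-r)z_i+\lambda r\ge\min(z_i,\lambda)$ for all $r\in[0,1]$, we have $H(\min(z,\lambda))\le G(z)$. This gives $\mathbb EH(y)\le\mathrm{OPT}$. It also shows that $q=\Pr[\exists i:z_i>\lambda]$ satisfies $q\le\mathrm{OPT}/\lambda\le1/2$. By independence,
$$\sum_i\Pr[z_i>\lambda]\le-\ln(1-q)\le2q.$$
The total cost is at most $4\,\mathrm{OPT}$.

*Case $\lambda<2\,\mathrm{OPT}$.* Apply Theorem B.10 with
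$$T=2\,\mathrm{OPT},\quad\mathcal Y=\{y\ge0:H(y)\le T\},\quad K=2,\quad J=n,\quad\mathcal E=\{G\le T\}.$$
Markov's inequality gives $\rho\ge1/2$, and $R^*\le T/\lambda$ on $\mathcal E$. Hence $H(y)\le4T$, and
$$\lambda\,\mathbb E\sum_ir_i\le13(\ln3)\,T+(6.5\ln2+1)\lambda\le40\,\mathrm{OPT}.$$
The total cost is at most $(1+8+40)\,\mathrm{OPT}$. ∎

## Appendix C. Prices and Hard Instances

### C.1 Embedding in GPipe

Our hard instances have $w^{\min}=0$ and are built by series and parallel composition. Such an order is the intersection of two linear orders $\sigma_1,\sigma_2$. Indeed, for a series composition we concatenate the parts in the same order in both, and for a parallel composition we concatenate them in opposite orders.

Take as many stages $S$ and microbatches as the instance has actions. Place action $e$ at the backward action of microbatch $\sigma_1(e)$ on stage $S+1-\sigma_2(e)$, and give every other action duration zero. The backward actions of GPipe are ordered by increasing microbatch and decreasing stage, so the embedding preserves both comparability and incomparability. Each embedded action occupies its own stage, so action prices become stage prices.

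### C.2 Proof of Theorem 4.1

Let $\ell=\lceil\ln(1/\varepsilon)\rceil$ and $N=\lfloor1/(\varepsilon^2\ell)\rfloor$. Consider a chain whose first action has delay $1$. Each of the next $N$ actions independently has delay $1/N$ or $0$, with equal probability. Let $X\sim\mathrm{Bin}(N,1/2)$ count the delayed ones, and put
$$\psi(x)=\mathbb E\big(X/N-\tfrac12-x\big)_+,\qquad x_j=3\varepsilon j.$$

**Choosing the deadline.** For $j\ge\ell$, Hoeffding's inequality and $N\ge1/(2\varepsilon^2\ell)$ give
$$\psi(x_j)\le e^{-2Nx_j^2}\le e^{-9\ell}\le\varepsilon^9.$$
Next choose an integer $k$ with $k/N-\frac12-x_{2\ell}\in[1/N,2/N]$. For small $\varepsilon$, the deviation $x=k/N-\frac12$ is at most $7\varepsilon\ell\le\frac12$. We use the standard bounds $\Pr[X=k]\ge e^{-N\,\mathrm{kl}(k/N,1/2)}/(N+1)$ and $\mathrm{kl}(\frac12+x,\frac12)\le4x^2$. They give
$$\psi(x_{2\ell})\ge\frac{e^{-196\ell}}{N(N+1)}\ge e^{-200\ell}.$$
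Since $\psi(x_\ell)\le1$, some $j\in\{\ell,\dots,2\ell-1\}$ satisfies $\psi(x_{j+1})\ge e^{-200}\psi(x_j)>0$. Set $T=\frac32+x_j\le2$.

**Comparing the costs.** Hindsight can remove all the excess from the first action, so $0<\mathbb ER^*\le\psi(x_j)$.

A controller chooses its first ratio $r$ independently of $X$. If $r\ge\varepsilon$, it pays at least $\varepsilon$. Otherwise, finishing by $(1+\varepsilon)T\le T+2\varepsilon$ requires later ratios of total at least $N(X/N-\frac12-x_j-3\varepsilon)_+$. Its expected cost is thus at least $\min\{\varepsilon,N\psi(x_{j+1})\}$. The ratio is at least $\min\{\varepsilon^{-8},e^{-200}N\}$. ∎

### C.3 Proofs of Theorem 4.2 and Corollary 4.3

**Upper bound.** Partition the actions into $L$ classes, each with price ratio at most $\Lambda^{1/L}$. Run ShadowFreeze separately for each class, treating all other delays as zero. By convexity, the sum of the $L$ retained vectors lies in $L(1+\varepsilon)\mathcal Y$.

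The optimal priced solution, restricted to a class, is feasible for that class. Theorem 3.1 therefore bounds the total expected cost by $C_\varepsilon\Lambda^{1/L}\mathbb ER_c^*+L\Lambda n/J$. Take $J$ large.

**Lower bound.** Put $A=\Lambda^{1/L}$ and $p=2/A$. Take a complete $A$-ary tree with leaves at level $0$ and root at level $L$, in which children precede their parents. Each node independently has delay $1$ with probability $p$, and delay $0$ otherwise. Level $j$ has price $A^j$, and $T=1$. The expected total price of the delayed nodes on any one level is $Z=A^Lp$.

Hindsight can freeze every delayed node that has a delayed successor. Hence
$$\mathbb ER_c^*\le Zp\,L(L+1)/2\le Z(L+1)^2/A.$$

For a controller, let $e_j$ be the average of $\mathbb E[r_v\mid z_v=1]$ over the nodes $v$ at level $j$. Its expected cost is at least $Z\sum_je_j$.

Choose a uniform leaf-to-root path $v_0,\dots,v_L$, and condition on all its nodes being delayed. Stretch $\alpha$ forces $\sum_jr_{v_j}\ge L+1-\alpha$. The conditioning on successors of $v_j$ does not affect $r_{v_j}$.

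The conditioning on its predecessors reweights their law by $W_j/2^j$. Here $W_j$ counts the fully delayed paths from a leaf to a child of $v_j$, with $W_0=1$. This is the size of generation $j$ in a branching process with offspring mean $2$ and variance at most $2$. Consequently $\mathbb E(W_j/2^j)^2\le2$.

By Cauchy–Schwarz and $r^2\le r$, the conditional mean of $r_{v_j}$ is at most $\sqrt{2e_j}$. Thus $\sum_j\sqrt{2e_j}\ge L+1-\alpha$, which implies
$$\sum_je_j\ge\frac{(L+1-\alpha)^2}{2(L+1)}.$$
Dividing the two cost bounds proves (b). ∎

**Stage budgets.** Controllers of stretch $L(1+\varepsilon)$ can be mixed, so their vectors $\bar r\in[0,1]^S$ of expected stage ratios form a convex set. For a probability vector $u$, apply part (a) with stage prices proportional to $u_s+1/S$. These prices have range at most $S+1$, and the hindsight rule satisfies $\sum_s(u_s+1/S)\bar r_s\le2r_{\max}$. Some controller therefore has
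$$\langle u,\bar r\rangle\le2C_\varepsilon(S+1)^{1/L}r_{\max}+\eta/2.$$
The minimax theorem gives a point in the closure of the convex set whose coordinates all obey this bound. An actual controller lies within $\eta/2$ of that point. ∎

### C.4 Proof of Theorem 4.4

**Construction.** Let $p=12^{-4}$ and $A=3/p$. Instance $I_0$ is one action with delay $1$. Instance $I_{t+1}$ consists of $A$ parallel *tracks*. Each track is a *head* copy of $I_t$ followed by $1/p$ parallel *tail* copies of $I_t$.

Every track, at every level, has an independent coin that succeeds with probability $p$. If the coin fails, all delays in the tails of that track are set to zero. We use $I_t$ with $\lambda=p^t$. It has $S=(A(1+1/p))^t$ actions.

**Any controller.** Define a random chain $\Gamma$ recursively. In $I_0$, take the action. In a larger copy, take nothing if no coin of its tracks succeeds. Otherwise choose the first successful track, and recurse in its head and in one uniformly random tail. All actions of $\Gamma$ are delayed, and
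$$\mathbb E|\Gamma|=\big(2(1-(1-p)^A)\big)^t\ge\big(2(1-e^{-3})\big)^t\ge1.9^t.$$

For an action $e$ to lie in $\Gamma$, one event of probability $p$ must occur at each of the $t$ levels. If $e$ is in a head at that level, the coin of its track must succeed. If $e$ is in a tail, that tail must be picked. Those coins affect only successors of $e$, and the picks are auxiliary randomness. These $t$ events are therefore independent of each other and jointly independent of $r_e$.

It follows that $\mathbb E[r_e\mathbf 1_{e\in\Gamma}]\le\lambda\,\mathbb Er_e$. Since $P_d\ge\sum_{e\in\Gamma}(1-r_e)$,
$$\mathbb E\Big[P_d+\lambda\sum_er_e\Big]\ge\mathbb E|\Gamma|\ge1.9^t.$$

**Hindsight.** Call a level *exposed* for $e$ if, at that level, $e$ lies in the head of a successful track. Freeze every delayed action with at least $t/4$ exposed levels.

Consider two comparable delayed actions. At the outermost level that separates them, the earlier one is in a head and the later one is in a tail of the same track. That track is successful, because the later action is delayed. Their sets of exposed levels therefore differ. Every remaining chain has length at most
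$$\sum_{j<t/4}\binom tj\le2^{h_2(1/4)t}\le1.76^t,$$
where $h_2$ is the binary entropy in bits.

Fix a set of $u=\lceil t/4\rceil$ levels. The expected number of delayed actions exposed at all of them is $(Ap)^u(2A)^{t-u}\le(2A)^tp^{t/4}$. There are at most $2^t$ such sets, so the expected number of frozen actions is at most $(4A)^tp^{t/4}=p^{-t}=1/\lambda$.

Hence $\mathrm{OPT}\le1.76^t+1\le2\cdot1.76^t$. The ratio is at least $\frac12(1.9/1.76)^t=\frac12S^c$ for an absolute constant $c>0$. ∎
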